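# An exponential lower bound for local linear coordination of power generators in lossy networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper studies how fast distributed dynamics can solve the linearized optimal power flow problem of Cherukuri, Domínguez-García, and Cortés, which retains line losses to first order. We construct path networks with identical lines, quadratic costs, and no active limits, whose loss factors change by a ratio $r\in(1,2]$ across each line. Convergence time is measured by the discounted mean dispatch error, so transients count. On these networks, the two saddle-point dynamics proposed for the problem have worst-case time $r^{N+O(\log N)}$, where $N$ bounds the number of buses. Our main result is that no local linear redesign removes the exponential. Every stable linear time-invariant dynamics with $d$ states per bus, whose communication and gains are confined to $R$ hops, needs time at least $r^{cN}$ for large $N$, where $c>0$ depends only on $d$ and $R$. Tuning the gains to $N$ does not help unless the gains or the transient amplification are exponentially large. In contrast, a scheme that is linear except for one division per generator solves the same instances in polynomial time.**

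## I. Introduction

Distributed dispatch is attractive because each bus can set up its controller from local data, with no redesign when the network changes elsewhere. The work [1] applies this idea to the linearized optimal power flow (ℓOPF) problem, which differs from the dc model by keeping marginal losses. It proposes two saddle-point dynamics and states their asymptotic convergence, without rates. It is natural to hope that these dynamics converge in time polynomial in the network size, perhaps after adding preconditioning, momentum, or auxiliary states. We show that losses rule this out, even on a path with no congestion.

*Literature review:* Convergence of saddle-point dynamics without strict convexity is treated in [2], [3]. Exponential rates, as in [4], depend on the conditioning of the constraint matrix. This leaves open whether a different local design can avoid that dependence.

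The closest lower bound we know is that of Olshevsky and Tsitsiklis [5]. They prove that smooth averaging algorithms with one scalar state per node need time $\Omega(N^2)$ on a path, and they ask what additional memory can achieve. The conductance bound for lifted Markov chains [6] allows memory but needs nonnegative transition weights. Oracle bounds such as [7] use local variables whose dimension grows with the number of iterations. Scaling obstructions for higher-order consensus with fixed gains appear in [8], and control design from local model data is studied in [9]. We are not aware of an earlier superpolynomial bound on convergence time that allows any fixed memory and gains of either sign.

Our positive result adapts ratio consensus [10], which was applied to dispatch in [11]. Distributed coordination with a linear loss model is considered in [12]. Our proofs use the classical link between zeros and dominant characteristic roots [13], [14]. Lemma A.1 is an analogue of the fact that rational functions of bounded degree cannot resolve a jump over many scales [15].

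*Statement of contributions:* We introduce a family of lossy path networks on which the optimal redispatch moves abruptly from one end to the other as the network grows. Theorem 4.1 gives an exponential lower bound for every stable local linear dynamics on this family. Theorem 4.2 extends it to gains tuned to the network size, under bounds on gains and transients. We then determine the exact exponent for the two dynamics of [1], and give a local nonlinear dynamics with polynomial convergence time. These are worst-case results: the loss factors of the hard networks span an exponentially large range.

## II. Preliminaries

*1) Notation:* We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_1$ for the $1$-norm. The shift on sequences is $(\mathcal Sx)(j)=x(j+1)$. A sequence satisfies a *recurrence of order at most $D$* if $\chi(\mathcal S)x=0$ wherever the left side is defined, for some nonzero polynomial $\chi$ of degree at most $D$.

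*2) Puiseux series:* The field $\mathbb K$ of convergent Puiseux series in $s$ is algebraically closed. Each nonzero element is asymptotic to a nonzero multiple of $s^\nu$ as $s\downarrow0$, where $\nu$ is its *order*. An element has *complexity at most $k$* if it is a root of a nonzero polynomial in $\mathbb C[s][x]$ of degree at most $k$ in each variable. A nonzero such element has order in $[-k,k]$, because two terms of that polynomial must have equal order. By taking resultants, sums, products, and inverses of such elements have complexity bounded in terms of $k$.

*3) Vitali's theorem:* Let a locally bounded sequence of holomorphic functions on a connected open set tend to zero on an interval in that set. Then it tends to zero on the whole set.

## III. Problem Statement

Each bus carries either a generator or a load. Given a steady state and a load change $\Delta\ell$, the ℓOPF problem [1] minimizes the generation cost subject to generation limits, line limits, and

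$$\sum_{j\in\mathcal N_i^+}\Delta f^{(i)}_{ij}-\sum_{j\in\mathcal N_i^-}\Delta f^{(i)}_{ji}=\Delta u_i-\Delta\ell_i,\tag{1a}$$

$$\Delta f^{(i)}_{ij}=\alpha_{ij}(\Delta\theta_i-\Delta\theta_j),\qquad \Delta f^{(j)}_{ij}=\beta_{ij}(\Delta\theta_i-\Delta\theta_j).\tag{1b}$$

Here $\mathcal N_i^\pm$ are the out- and in-neighbors of bus $i$, and (1b) gives the changes in flow at the two ends of the oriented line $(i,j)$. We set $\Delta u_i=0$ at loads and $\Delta\ell_i=0$ at generators. Lossless lines have $\alpha_{ij}=\beta_{ij}$. Throughout, the cost is $\frac12\|\Delta u\|^2$, which penalizes departure from the initial schedule.

On a tree with $\alpha_{ij},\beta_{ij}>0$, define *loss factors* $w_i>0$ by $w_j/w_i=\alpha_{ij}/\beta_{ij}$. Then (1b) gives $w_i\Delta f^{(i)}_{ij}=w_j\Delta f^{(j)}_{ij}$. Summing (1a) with weights $w_i$ yields $w^\top\Delta u=w^\top\Delta\ell$. Conversely, any $\Delta u$ satisfying this equation extends to a solution of (1) by eliminating leaves. Hence, when the limits are inactive, the optimizer is

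$$\Delta u_i^*=\frac{w_i\,w^\top\Delta\ell}{W},\qquad W=\sum_{j\text{ generator}}w_j^2.\tag{2}$$

*1) The networks:* Fix $\vartheta\in(0,\pi/2)$ and $g>0$ with $g\tan\vartheta\le1/3$. For integers $a,b\ge1$, let $\mathcal P_{ab}$ be the path with buses $-a-1,\dots,b+1$. The two end buses are loads and all others are generators. Every line has conductance $g$ and susceptance $-1$, and is oriented away from bus $0$. Voltage magnitudes equal $1$, and $\theta_i=-|i|\vartheta$.

Each line then sends $\sin\vartheta+g(1-\cos\vartheta)$ and delivers $\sin\vartheta-g(1-\cos\vartheta)>0$. This is a steady state: bus $0$ supplies its two lines, every other generator produces $2g(1-\cos\vartheta)$, and each load takes what is delivered. We let each generator range from half to twice its output, and set each line limit to twice the power sent. The linearization gives

$$\alpha=\cos\vartheta+g\sin\vartheta,\quad \beta=\cos\vartheta-g\sin\vartheta,\quad r=\alpha/\beta\in(1,2],\quad w_i=r^{|i|}.$$

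The ratio $r$ can be arbitrarily close to $1$.

The disturbance is an increase of the left load, small enough that no limit is reached. This may require it to be exponentially small in $a+b$. The responses studied below are linear in its size, which we normalize to one.

*2) The dynamics:* We consider the following class.

*Definition 3.1: (Local linear dynamics):* A *local linear dynamics* of dimension $d\ge1$ and radius $R\ge1$ has the form

$$\dot z_i=\sum_{|j-i|\le R}(M_{ij}z_j+B_{ij}\Delta\ell_j),\qquad \Delta u_i=\sum_{|j-i|\le R}(G_{ij}z_j+J_{ij}\Delta\ell_j),\tag{3}$$

with $z_i\in\mathbb R^d$ and $z(0)=0$. The constant gains of bus $i$ are an arbitrary function of the network data within $R$ hops of $i$. We write $M_{ab}$ for the state matrix on $\mathcal P_{ab}$. The dynamics is *stable* if no $M_{ab}$ has an eigenvalue with positive real part. •

*Remark 3.2: (Information available to a bus):* The data include bus types, admittances, voltage magnitudes, angle differences, injections, costs, and limits. Buses may distinguish left from right. They do not know their index, an absolute angle reference, or the lengths $a,b$. No sign, symmetry, or Lagrangian structure is assumed. •

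*3) Convergence time:* Define the discounted mean error on $\mathcal P_{ab}$ by

$$\mathcal E_{ab}(\tau)=\frac1\tau\int_0^\infty e^{-t/\tau}\|\Delta u(t)-\Delta u^*\|_1\,dt,$$

and the worst-case convergence time by

$$T_N=\sup\{\tau>0:\ \mathcal E_{ab}(\tau)\ge\tfrac14\text{ for some }a,b\text{ with }a+b+3\le N\}.$$

A lower bound on $T_N$ has two direct consequences. First, the worst accumulated error $\int_0^\infty\|\Delta u-\Delta u^*\|_1dt$ is at least $T_N/4$. Second, suppose that on all these networks the error never exceeds $e_{\max}$ and is at most $1/8$ after time $t_*$. Then

$$T_N\le8\,t_*\,e_{\max}.\tag{4}$$

Thus an exponential $T_N$ forces an exponential settling time or an exponential overshoot.

## IV. Lower Bounds for Local Linear Dynamics

*Theorem 4.1: (Exponential convergence time):* For all $d,R$ there is $c=c(d,R)>0$ with the following property. For all $g,\vartheta$ as above, every stable local linear dynamics of dimension $d$ and radius $R$ satisfies

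$$T_N\ge r^{cN}\quad\text{for all sufficiently large }N.$$

The threshold on $N$ here may depend on the gains. In the next result it does not, so the gains may be chosen with knowledge of $N$.

*Theorem 4.2: (Gains tuned to the network size):* There are $c=c(d,R)>0$ and $N_1=N_1(d,R,r)$ such that the following holds for $N\ge N_1$. Suppose a local linear dynamics of dimension $d$ and radius $R$ satisfies

$$\|M_{ab}\|\le r^{cN},\qquad \sup_{t\ge0}\|e^{M_{ab}t}\|\le r^{cN}$$

whenever $a+b+3\le N$. Then $T_N\ge r^{cN}$.

The idea is as follows. As $b$ increases past $a$, the left arm's share of the optimal redispatch drops abruptly. The response of (3) is a ratio of two recurrent sequences in $b$, and such a ratio can drop abruptly only if the denominator departs from a single exponential growth rate. Stability prevents this departure down to exponentially low frequencies.

### A. Transfer matrices

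Let $U(t)=\sum_{i=-a}^0\Delta u_i(t)$. For $s>0$, define

$$H_{ab}(s)=s\int_0^\infty e^{-st}U(t)\,dt,\qquad Q_{ab}(s)=\det(sI-M_{ab}),\qquad P_{ab}=H_{ab}Q_{ab}.$$

Under stability, the integral converges and $Q_{ab}(s)\ne0$.

*Lemma 4.3: (Transfer-matrix representation):* Let $a_0=2R+2$. There are $D\times D$ matrices $X,Y,Z$ and vectors $v,\tilde v,v'$, with entries in $\mathbb R[s]$, such that for all $a,b\ge a_0$,

$$Q_{ab}=v^\top X^{a-a_0}YZ^{b-a_0}v',\qquad P_{ab}=\tilde v^\top X^{a-a_0}YZ^{b-a_0}v'.\tag{5}$$

The size $D$ depends only on $d,R$, and the degrees of the entries are bounded in terms of $d,R$.

*Proof:* Let $V$ be an $m\times m$ matrix with $V_{pq}=0$ for $|p-q|>k$. Build the permutations $\pi$ in the Leibniz formula one row at a time. Let $I_p$ consist of the nonpositive integers together with $\pi(1),\dots,\pi(p)$. If $\pi$ contributes, then $I_p$ contains all integers up to $p-k$ and none above $p+k$. So the translate $I_p-p$ belongs to a finite set of states depending only on $k$.

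Choosing $\pi(p+1)=q$ contributes the factor $V_{p+1,q}$, with sign given by the parity of $|\{q'\in I_p:q'>q\}|$. Therefore

$$\det V=e^\top X_1\cdots X_m e,$$

where $e$ is the indicator of the initial state, and $X_p$ is a fixed linear function of the band $(V_{p,p+j})_{|j|\le k}$.

Now add one scalar unknown $\xi_i$ at each bus and consider

$$(sI-M_{ab})z=B\Delta\ell,\qquad \xi_i-\xi_{i+1}=\mathbf 1_{\{-a\le i\le0\}}\sum_jG_{ij}z_j,\qquad \xi_{b+2}=0.$$

This system is block triangular, with determinant $Q_{ab}$. Moreover, $H_{ab}$ equals $\xi_{-a-1}$ plus a feedthrough constant that does not depend on $a,b$.

Order the equations and unknowns by bus. The matrix has bandwidth at most $(R+1)(d+1)$. By locality, the buses more than $R+1$ hops from the center and both ends have identical bands within each arm. There are $a-a_0$ such buses on the left and $b-a_0$ on the right. The other bands do not depend on $a,b$. This gives the formula for $Q_{ab}$.

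Cramer's rule for $\xi_{-a-1}$ alters only the rows of buses within $R$ hops of the left end, and preserves the bandwidth. This gives the formula for $P_{ab}$. ∎

### B. Growth forced by accuracy

*Proposition 4.4: (Accuracy excludes a single growth rate):* There are $c_0=c_0(d,R)>0$ and $N_0=N_0(d,R,r)$ with the following property. Let $N\ge N_0$, $n=\lfloor N/6\rfloor$, and $s>0$. Suppose the dynamics is stable on the networks with at most $N$ buses and $T_N<1/s$. Then, for all $a,b\in[2n,2n+D)$ and all $\Gamma>0$,

$$\max_{|k|\le n}\frac{|Q_{a,b+k}(s)|}{\Gamma^k|Q_{ab}(s)|}\ge r^{c_0N}.\tag{6}$$

*Proof:* For large $N$, all networks in (6) have at most $N$ buses. By (2), the optimal value of $U$ on $\mathcal P_{ab'}$ is

$$U^*_{ab'}=\frac{(r+1)(1-r^{-a-1})}{1+r^{2(b'-a)}-(r^2+1)r^{-2a-2}}=\frac{r+1+o(1)}{1+r^{2(b'-a)}},$$

uniformly in $b'$ as $a\to\infty$. Also $|H_{ab'}(s)-U^*_{ab'}|\le\mathcal E_{ab'}(1/s)<1/4$. Since $2<r+1\le3$, for large $N$ and $|b'-b|\le n$ we obtain

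$$|H_{ab'}|\le4,\qquad |H_{ab'}|\le\tfrac12\ \text{ if }r^{b'-a}\ge4,\qquad |H_{ab'}|\ge1\ \text{ if }r^{b'-a}\le\tfrac14.\tag{7}$$

Put $L=D+\lceil\log4/\log r\rceil\le(D+3)/\log r$ and $m=\lfloor n/L\rfloor$. For $|j|\le m$, set

$$(p(j),q(j))=\frac{(P_{a,b+jL}(s),\,Q_{a,b+jL}(s))}{\Gamma^{jL}Q_{ab}(s)}.$$

By (5) and the Cayley–Hamilton theorem for $(Z/\Gamma)^L$, this sequence satisfies a recurrence of order at most $D$. By (7), it meets the other hypotheses of Lemma A.1 in the Appendix. Hence $\max_j|q(j)|\ge e^{\eta m}$, with $\eta=\eta(D)$. This proves (6) with $c_0=\eta/(7(D+3))$. ∎

### C. Growth permitted by stability

*Lemma 4.5: (Stability gives a single growth rate):* There is $C=C(d,R)$ such that, for every stable local linear dynamics, the following holds for all sufficiently small $s>0$. There are $\Lambda,\Gamma\in[s^C,s^{-C}]$ such that, for all $a,b\ge a_0+D$,

$$|Q_{ab}(s)|\le s^{-C}(ab)^D\Lambda^a\Gamma^b,\qquad \max_{0\le i,j<D}|Q_{a+i,b+j}(s)|\ge s^C\Lambda^a\Gamma^b.\tag{8}$$

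*Proof:* *Step 1: the two arms decouple.* Consider any sequences $a,b=n+O(1)$ and $a',b'=O(1)$, with $n\to\infty$. We claim that, for each fixed $s>0$,

$$\frac1n\log\left|\frac{Q_{ab}(s)\,Q_{a'b'}(s)}{Q_{ab'}(s)\,Q_{a'b}(s)}\right|\to0.\tag{9}$$

Only finitely many distinct gain blocks occur, so $\|M_{ab}\|\le K$ for a constant $K$. For $\operatorname{Re}\zeta>0$, let $\Psi_{ab}(\zeta)$ be the sum of the principal logarithms $\operatorname{Log}(\zeta-\omega)$ over the eigenvalues $\omega$ of $M_{ab}$. Stability gives $\operatorname{Re}\zeta\le\operatorname{Re}(\zeta-\omega)\le|\zeta-\omega|\le|\zeta|+K$. So the functions

$$F_n=(\Psi_{ab}+\Psi_{a'b'}-\Psi_{ab'}-\Psi_{a'b})/n$$

are holomorphic and locally bounded on the right half-plane. For real $\zeta>K$,

$$\Psi_{ab}(\zeta)=d(a+b+3)\log\zeta-\sum_{k\ge1}\frac{\operatorname{tr}M_{ab}^k}{k\zeta^k}.$$

Each diagonal block of $M_{ab}^k$ depends only on data within $(k+1)R$ hops. Hence $\operatorname{tr}M_{ab}^k=at_k+bt_k'+O_k(1)$ for constants $t_k,t_k'$. The affine terms cancel in $F_n$, so $F_n(\zeta)\to0$ by dominated convergence. Vitali's theorem now gives (9).

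*Step 2: expansion in exponentials.* Apply the Jordan decompositions of $X$ and $Z$ over $\mathbb K$ to (5). For $a,b\ge a_0+D$,

$$Q_{ab}=\sum_{(\lambda,\gamma)\in\Sigma}q_{\lambda\gamma}(a,b)\,\lambda^a\gamma^b.$$

Here $\lambda,\gamma$ are nonzero eigenvalues of $X,Z$, with multiplicities $m_\lambda,m_\gamma$. Each $q_{\lambda\gamma}$ is a nonzero polynomial of degree less than $m_\lambda$ in $a$ and less than $m_\gamma$ in $b$. The set $\Sigma$ is nonempty because $Q_{ab}$ is monic in $s$.

Fix $(\lambda,\gamma)\in\Sigma$, and let $a^ib^j$ be a monomial of maximal total degree in $q_{\lambda\gamma}$. Let $\mathcal S_1,\mathcal S_2$ be the shifts in $a,b$. The operator

$$(\mathcal S_1-\lambda)^i(\mathcal S_2-\gamma)^j\prod_{\lambda'\ne\lambda}(\mathcal S_1-\lambda')^{m_{\lambda'}}\prod_{\gamma'\ne\gamma}(\mathcal S_2-\gamma')^{m_{\gamma'}}$$

has degree less than $D$ in each shift. It maps $Q_{ab}$ to $\lambda^a\gamma^b$ times a nonzero element of $\mathbb K$ that does not depend on $a,b$.

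All the elements of $\mathbb K$ just used arise from the entries in (5) and the eigenvalues by boundedly many field operations. By Section II, the nonzero ones have orders bounded in terms of $d,R$. So there is $C=C(d,R)$ such that, for small $s>0$ and all $(\lambda,\gamma)\in\Sigma$, we have $|\lambda|,|\gamma|\in[s^C,s^{-C}]$ and

$$|Q_{ab}|\le s^{-C}(ab)^D\max_{(\lambda',\gamma')\in\Sigma}|\lambda'|^a|\gamma'|^b,\qquad \max_{0\le i,j<D}|Q_{a+i,b+j}|\ge s^C|\lambda|^a|\gamma|^b.\tag{10}$$

*Step 3: one pair dominates.* Fix such an $s$. Let $\Lambda=\max_\Sigma|\lambda(s)|$ and $\Gamma=\max_\Sigma|\gamma(s)|$. By the second inequality in (10), there are $a,b=n+O(1)$ and $a',b'=O(1)$ with

$$|Q_{ab'}|\ge\Lambda^ne^{-O(1)},\qquad |Q_{a'b}|\ge\Gamma^ne^{-O(1)}.$$

Since $Q_{a'b'}$ is bounded, (9) gives $|Q_{ab}|\ge(\Lambda\Gamma)^ne^{-o(n)}$. The first inequality in (10) then forces $\max_\Sigma|\lambda\gamma|\ge\Lambda\Gamma$. Thus a single pair in $\Sigma$ attains both maxima, and (10) yields (8). ∎

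*Proof of Theorem 4.1:* Take $c=c_0/(4C(D+1))$, $s=r^{-cN}$, and $n=\lfloor N/6\rfloor$, with $N$ large. By (8), there are $a,b\in[2n,2n+D)$ with $|Q_{ab}(s)|\ge s^C(\Lambda\Gamma)^{2n}$. For $|k|\le n$, the upper bound in (8) gives

$$\frac{|Q_{a,b+k}(s)|}{\Gamma^k|Q_{ab}(s)|}\le s^{-2C}N^{2D}\Lambda^{a-2n}\Gamma^{b-2n}\le N^{2D}s^{-2C(D+1)}=N^{2D}r^{c_0N/2}.$$

So (6) fails for large $N$, and Proposition 4.4 implies $T_N\ge1/s$. ∎

*Proof of Theorem 4.2:* Take $c=c_0/(25Rd)$, $K=r^{cN}$, $s=1/K$, $n=\lfloor N/6\rfloor$, and $a=2n$. The hypotheses give stability and $\|(sI-M_{ab})^{-1}\|\le K^2$ on the networks with at most $N$ buses. Define $F(b)=\log|Q_{ab}(s)|$ for $n\le b\le3n$.

Suppose $n\le b-k\le b+k\le3n$. Take two copies of $\mathcal P_{ab}$. Cut one after bus $\lfloor n/2\rfloor$ and the other after bus $\lfloor n/2\rfloor+k$, and exchange the outer pieces. The result is $\mathcal P_{a,b-k}$ together with $\mathcal P_{a,b+k}$.

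For large $N$, every bus sees the same local data as before. After relabeling, the matrices $M_{ab}\oplus M_{ab}$ and $M_{a,b-k}\oplus M_{a,b+k}$ therefore differ in at most $4Rd$ rows. Their difference has norm at most $2K$. The ratio of their characteristic polynomials at $s$, in either order, is thus $\det(I+E)$ with $\operatorname{rank}E\le4Rd$ and $\|E\|\le2K^3$. Hence

$$|F(b-k)+F(b+k)-2F(b)|\le\Theta:=4Rd\log(3K^3).\tag{11}$$

Let $\tilde F$ be $F$ minus its affine interpolant at $n$ and $3n$. Apply (11) at a maximizer of $|\tilde F|$, with $k$ the distance to the nearer endpoint. This gives $2\max|\tilde F|\le\Theta+\max|\tilde F|$, so $|\tilde F|\le\Theta$.

Let $\log\Gamma$ be the slope of the interpolant. For $b=2n$, the left side of (6) is at most $e^{2\Theta}=3^{8Rd}r^{24c_0N/25}$. This is less than $r^{c_0N}$ for $N\ge N_1(d,R,r)$. Proposition 4.4 again implies $T_N\ge1/s$. ∎

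*Remark 4.6: (Discrete time and smooth nonlinear dynamics):* Theorem 4.1 also holds for iterations $z(k+1)=(I+M)z(k)+B\Delta\ell$ with spectral radius at most one, with errors averaged against the weights $s(1+s)^{-k-1}$, $s=1/\tau$. Indeed, $M$ is then stable and $H_{ab}$ is the same rational function.

The theorem also governs the small-signal response of smooth dynamics that start at rest. Replace the right sides of (3) by $C^1$ functions, chosen from the same local data, that vanish at the origin. Suppose solutions are complete and the origin is Lyapunov stable for $\Delta\ell=0$. As in [5], we linearize, and obtain a stable local linear dynamics. By differentiable dependence on $\Delta\ell$ and Fatou's lemma, the discounted error per unit of load change has lower limit at least that of the linearization as $\Delta\ell\to0$. •

## V. Convergence Time of Specific Designs

### A. Saddle-point dynamics

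Write (1) as $Ax=e$, with $x=(\Delta u;\Delta\theta;\Delta f)$. Starting from zero and while the limits are inactive, the dynamics (8) and (9) of [1] reduce to

$$\dot x=-(\Delta u;0;0)-A^\top\mu-\rho A^\top(Ax-e),\qquad \dot\mu=Ax-e,\tag{12}$$

with $\rho=2$ and $\rho=1$, respectively. This is a local linear dynamics with $d=7$ and $R=1$, and $M+M^\top\preceq0$. Its distance to any saddle point is nonincreasing. The limits therefore remain inactive for a small enough disturbance.

*Proposition 5.1: (Exact exponent for the dynamics of [1]):* There are $C_1,C_2>0$, depending only on $g,\vartheta$, such that (12) satisfies

$$C_1r^N\le T_N\le C_2N^6r^N$$

for all large $N$. The upper bound also holds, with $r=1$, for the lossless equations $\alpha=\beta$.

*Proof:* *Upper bound.* For a saddle point $z^*=(x^*;\mu^*)$, we have $\frac{d}{dt}\frac12\|z-z^*\|^2\le-\|\Delta u-\Delta u^*\|^2$. The Cauchy–Schwarz inequality gives $\mathcal E_{ab}(\tau)^2\le N\|z^*\|^2/(2\tau)$. So it suffices to find $z^*$ with $\|z^*\|^2=O(N^5r^N)$.

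Since $W\ge r^{2\max(a,b)}$, we have $0<\Delta u_i^*\le r$. The multipliers of the equations held at bus $i$ are $\pm r^{a+1}w_i/W$, of modulus at most $r^2$.

Consider the line between $i$ and $i+1$, and either of its ends $i'$. Summing (1a) with weights over $j>i$ shows that its flow at $i'$ has modulus $\sum_{j>i}w_j\Delta u_j^*/w_{i'}$. A term with $j\le0$ is at most $r$, because $w_j\le w_{i'}$. A term with $j>0$ is at most $r^{a+1+2b}/W\le r^{1+\min(a,b)}\le r^{N/2}$. So the flows are $O(Nr^{N/2})$. Setting one angle to zero, the angles are $O(N^2r^{N/2})$. This proves the upper bound.

*Lower bound.* Take $a=b=\lfloor(N-3)/2\rfloor$ and $s\le1$. Let $\hat x=s\int_0^\infty e^{-st}x(t)\,dt$. Transforming (12) and eliminating the multipliers shows that $\hat x$ minimizes

$$\|\Delta u\|^2+s\|x\|^2+(\rho+1/s)\|Ax-e\|^2.$$

Serving the load from its adjacent generator gives a feasible point of norm $O(1)$. Hence $\|\hat x\|=O(s^{-1/2})$ and $\|A\hat x-e\|=O(s^{1/2})$. Summing the equations of the right arm with their loss factors gives

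$$\Big|\sum_{i=1}^aw_i\Delta\hat u_i\Big|\le r\|\hat x\|+O(r^a)\|A\hat x-e\|.$$

On the other hand, $r^{-a}\sum_{i=1}^aw_i\Delta u_i^*=r(W-1)/(2W)\ge1/3$. Since $r^{-a}w_i\le1$ in these sums,

$$\mathcal E_{aa}(1/s)\ge\|\Delta\hat u-\Delta u^*\|_1\ge\tfrac13-O(r^{-a}s^{-1/2}+s^{1/2}).$$

For large $a$, this is at least $1/4$ when $s$ is a large constant multiple of $r^{-2a}$. ∎

### B. Ratio dynamics

Each bus knows $r_{ij}=w_j/w_i$ for its neighbors $j\sim i$. Consider the following variant of ratio consensus [10], [11]:

$$\dot y_i=\sum_{j\sim i}(r_{ij}y_j-y_i),\qquad \dot h_i=\sum_{j\sim i}(r_{ij}^2h_j-h_i),\qquad \Delta u_i=y_i/h_i.\tag{13}$$

Here $y(0)=\Delta\ell$, and $h_i(0)$ equals $1$ at generators and $0$ at loads. Only generators perform the division. The variable $h$ evolves even when $\Delta\ell=0$, so Remark 4.6 does not apply.

*Proposition 5.2: (Polynomial time with one division):* Consider any tree with $N$ buses and $\alpha_{ij},\beta_{ij}>0$, with cost $\frac12\|\Delta u\|^2$ and inactive limits. After a change in one load, (13) satisfies

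$$|\Delta u_i(t)-\Delta u_i^*|\le4Ne^{-t/N^2}|\Delta u_i^*|\qquad\text{for }t\ge N^2\log(2N).$$

On the networks $\mathcal P_{ab}$, it has $T_N=O(N^{7/2}\log N)$, with an absolute constant.

*Proof:* Let $\Phi(t)$ be the heat kernel of the unweighted graph Laplacian. Both $(w_iy_i)$ and $(w_i^2h_i)$ solve the heat equation. For a unit change at load $k$,

$$\Delta u_i(t)=\frac{w_iw_k\Phi_{ik}(t)}{\sum_{j\text{ generator}}w_j^2\Phi_{ij}(t)}.\tag{14}$$

The spectral gap of a connected graph is at least $N^{-2}$, so $|N\Phi_{ij}(t)-1|\le Ne^{-t/N^2}$. Comparing (14) with (2) proves the first claim.

On $\mathcal P_{ab}$, let $k=-a-1$ and $k'=-a$. For a generator $i$, the function $\delta=2\Phi_{ik'}-\Phi_{ik}$ satisfies $\delta(0)\ge0$ and

$$\dot\delta\ge3\Phi_{ik}-5\Phi_{ik'}\ge-\tfrac52\delta.$$

Thus $\Phi_{ik}\le2\Phi_{ik'}$. The denominator in (14) is at least $w_iw_{k'}\sqrt{\Phi_{ii}\Phi_{ik'}}$, and $\Phi_{ii}\ge1/N$. Therefore $0\le\Delta u_i(t)\le2r\sqrt N$. Now apply (4) with $e_{\max}=O(N^{3/2})$ and $t_*=O(N^2\log N)$. ∎

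## VI. Conclusions

We have shown that retaining marginal losses changes the worst-case convergence time of the saddle-point dynamics of [1] from polynomial to exponential, on uncongested paths with quadratic costs. Every stable linear design with fixed memory and local gains is exponentially slow on the same networks, whereas one division per generator gives polynomial time. The constant $c(d,R)$ comes from a compactness argument, and its best value remains open. Our lower bounds do not cover time-varying gains or gains that use bus identifiers. It also remains open whether a loss-independent rate like that of Proposition 5.2 can be achieved on meshed networks with active limits.

## Appendix

*Lemma A.1: (An abrupt switch requires exponential growth):* For every $D$ there are $\eta>0$ and $m_0$ with the following property. Let $m\ge m_0$, and let $x(j)=(p(j),q(j))\in\mathbb C^2$, $|j|\le m$, satisfy a recurrence of order at most $D$. Suppose that $q(0)=1$, that $|p(j)|\le4|q(j)|$ for all $j$, and that

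$$|p(j)|\le\tfrac12|q(j)|,\qquad |p(-j)|\ge|q(-j)|\qquad(1\le j\le m).$$

Then $\max_j|q(j)|\ge e^{\eta m}$.

*Proof:* Otherwise there is a sequence of counterexamples with $m\to\infty$ and $\max_j\|x(j)\|\le e^{o(m)}$. Pass to a subsequence along which the recurrence polynomial $\chi$ has constant degree and each root converges in the Riemann sphere.

Rescale $\chi$ so that $\chi=\chi_0\chi_1$, as follows. The factor $\chi_0$ is monic and contains the roots whose limits lie on the unit circle. The factor $\chi_1$ is the product of $\zeta-\omega$ over roots $\omega$ with limit inside the circle, and of $1-\zeta/\omega$ over roots with limit outside. Then $\chi$ has bounded coefficients, and $1/\chi_1$ is eventually uniformly bounded on a fixed annulus around the unit circle. Its Laurent coefficients there satisfy $|\psi_k|\le C\varrho^{|k|}$, with fixed $C$ and $\varrho<1$.

Extend $x$ by zero to $\mathbb Z$. The sequence $\chi(\mathcal S)x$ is supported within distance $D$ of $\pm m$, and has size at most $e^{o(m)}$. Fourier transformation gives

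$$\chi_0(\mathcal S)x=\sum_{k\in\mathbb Z}\psi_k\,\mathcal S^k\chi(\mathcal S)x.$$

Consequently, $(\chi_0(\mathcal S)x)(j)\to0$ for every fixed $j$.

Divide $x$ by $\max_{0\le j\le D}\|x(j)\|$, which is at least $1$. The polynomial $\chi_0$ is monic, and its constant term has modulus tending to $1$. Solving the approximate recurrence forward and backward shows that the normalized $x(j)$ is bounded for every fixed $j$.

A diagonal subsequence therefore converges to a nonzero sequence $(p,q)$ on $\mathbb Z$. This limit obeys the three inequalities between $|p|$ and $|q|$, and satisfies a recurrence whose roots all have modulus one. In particular, $q\not\equiv0$.

Every nonzero scalar solution of that recurrence has the form $f(j)=\sum_\omega f_\omega(j)\omega^j$, with polynomials $f_\omega$ and distinct $\omega$ on the unit circle. Let $k$ be the largest degree, and let $c_\omega$ be the coefficient of $j^k$ in $f_\omega$. Summation by parts bounds the cross terms and gives, as $J\to\infty$,

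$$E_J^\pm(f):=\sum_{j=1}^J|f(\pm j)|^2=\Big(\sum_\omega|c_\omega|^2+o(1)\Big)\frac{J^{2k+1}}{2k+1}.$$

Thus $E_J^+(f)/E_J^-(f)\to1$.

The inequalities give $E_J^-(p)\ge E_J^-(q)$, so $p\not\equiv0$, and also $E_J^+(p)\le\frac14E_J^+(q)$. Hence

$$\frac{E_J^+(p)}{E_J^-(p)}\le\frac14\,\frac{E_J^+(q)}{E_J^-(q)}.$$

Letting $J\to\infty$ yields $1\le\frac14$, a contradiction. ∎
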